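\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ov}{\mathbin{\triangleright}}
\newcommand{\up}{{\uparrow}}
\newcommand{\minus}{\smallsetminus}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Dual}{Dual}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\coh}{coh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Logic as Geometry by Composition]{Logic as Geometry by Composition: A Short Proof of Duality and Projection for Finite Non-Degenerate Implication Systems}
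\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The universal memory architecture of Guralnik and Koditschek rests on a dictionary between inference and geometry. The models of a finite non-degenerate system of implications between literals form a median graph, every finite median graph arises in this way, and the projection of one non-empty convex set onto another can be computed by following implications.

We give a short, self-contained proof. The geometry of the model space is derived from one classical operation, that of overwriting a partial truth assignment by another. In particular, the formula for projecting convex sets reduces to the associativity of this operation, and needs no theory of gates.

The original statement extends the projection formula to incoherent inputs. That extension is false in general. We give the correct formula and determine exactly when the two agree.
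\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation.}
An agent with $n$ Boolean sensors cannot afford to list the $2^n$ possible readings, but it can afford a table of implications between pairs of sensors. Guralnik and Koditschek~\cite{GK} base a method of iterated belief revision on such tables, which they call \emph{pointed complemented relations} (PCRs). For a finite non-degenerate PCR, the readings that respect the table are the vertices of a median graph. A belief is a convex subset of that graph, and new information is absorbed by nearest-point projection. The method is cheap because the projection can be computed in the table, without building the graph.

The justification in~\cite{GK} is much longer than the algorithm. One passes from the PCR to a quotient poc set, imports Sageev--Roller duality and the convexity theory of median graphs, and finds the projection of a point by induction along a geodesic. The projection of a convex set then takes a quoted theorem on gates, two further lemmas, and separate arguments for intersecting and disjoint sets \cite[Appendix C.4]{GK}. Our aim is a proof about as simple as the algorithm.

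\subsection{Contributions: One Operation and its Consequences.}
We take the main theorem of~\cite{GK} to be the dictionary announced in its abstract: the duality between finite non-degenerate PCRs and finite median graphs (Theorem~2.33 there), together with the projection formula (Proposition~C.8, from which Proposition~2.41 is derived). It appears here as Theorem~\ref{thm:main}. We prove it from the definitions, including the parts that~\cite{GK} quotes from the literature.

\paragraph{Geometry from Composition.}
For partial truth assignments $A$ and $B$, let $A\ov B$ follow $A$ where $A$ is defined and $B$ elsewhere. If both are closed under the implications, so is $A\ov B$. This two-line lemma supplies the vertices, geodesics, medians, convex hulls and projections of the model space. No quotient is taken.

\paragraph{Projection from Associativity.}
Let $A$ and $B$ be closed in this sense. The model of $A$ nearest to a model $u$ is $A\ov u$. The hard step in~\cite{GK} is to show that each model $v$ of $A\ov B$ is the projection of some model of $B$. We write such a model down. It is $B\ov v$, because
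\[
A\ov(B\ov v)=(A\ov B)\ov v=v.
\]

\paragraph{A Correction.}
Proposition~2.41 of~\cite{GK} allows the new information to be incoherent, and in that generality it fails (Example~\ref{ex:counter}). Corollary~\ref{cor:prop} gives the true projection for the same inputs, with a necessary and sufficient condition for the printed formula to hold.

\subsection{Related Work.}
Duality between poc sets and median algebras goes back to Isbell~\cite{Isbell} and Werner~\cite{Werner}, and in its geometric form to Sageev~\cite{Sageev} and Roller~\cite{Roller}. Mulder and Schrijver~\cite{MS} give a form of it for finite median graphs; see also Nica~\cite{Nica} and Bowditch~\cite{Bowditch}. Teheux~\cite{Teheux} has recently derived it from two general theorems of natural duality theory. The algebraic treatments cover infinite median algebras, which we do not. The projection formula appears in an earlier paper of Guralnik and Koditschek~\cite{GK15}. For projections between gated sets in median algebras, see Fioravanti \cite[Lemma 2.2]{Fioravanti}.

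The operation $\ov$ is the composition of sign vectors from oriented matroid theory, and the work closest to ours comes from that field. Bandelt, Chepoi and Knauer~\cite{BCK} and Margolis, Saliola and Steinberg~\cite{MSS} show that the cubes of a finite CAT(0) cube complex form a semigroup under composition. Knauer and Marc \cite[Lemma 4.6]{KM} show that the gate of a vertex in a convex subgraph of a partial cube, when it exists, is a composition. Chepoi, Knauer and Philibert~\cite{CKP} study projections between faces of complexes of oriented matroids, using a theorem of Dress and Scharlau on gated sets.

Our starting lemma is also known, in satisfiability. The closed partial assignments are the \emph{autarkies}~\cite{MoSp} of the 2-CNF formula encoded by the PCR, and autarkies are closed under composition~\cite{Kullmann}. Extending them one variable at a time is the idea behind the 2-SAT algorithm of Even, Itai and Shamir~\cite{EIS}.

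Our contribution is the route. We begin with closure under composition, which is immediate on the logical side, and deduce the convexity theory from it. Three standard arguments are retained and written out in full: building a geodesic by flipping an extremal element~\cite{Sageev,Roller}; the induction proving the Helly property; and the three-median computation of Chatterji, Dru\c{t}u and Haglund \cite[Lemma 2.14]{CDH}, which we apply to the sets $W(x,y)$ of Djokovi\'c~\cite{Djokovic}. The last two make up the converse half of the duality, for which we claim no new idea.

\subsection{Structure of this Paper.}
Section~\ref{sec:models} sets up PCRs, composition and dual spaces. Section~\ref{sec:geometry} states the main theorem and its consequences for morphisms, propagation and rankings. Section~\ref{sec:discussion} reviews what the argument uses. The theorem is proved in Appendix~\ref{app:main} and its consequences in Appendix~\ref{app:cor}.

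\section{Model Spaces and Composition.}\label{sec:models}
This section recalls the notions we need from~\cite{GK} and proves the lemma on which the rest depends. Finiteness is not yet assumed.

\subsection{Pointed Complemented Relations.}
\begin{definition}[PCR]
Let $\Sigma$ be a set with a fixed-point-free involution $a\mapsto a^*$ and an element $\mathbf 0$, and put $\mathbf 1=\mathbf 0^*$. A \emph{PCR} over $\Sigma$ is a set $G$ of ordered pairs, written $ab$, such that $\mathbf 0a\in G$ and $ab\in G\Leftrightarrow b^*a^*\in G$ for all $a,b\in\Sigma$. Its reflexive and transitive closure is a preorder $\le$, whose equivalence classes are written $[a]$. A \emph{morphism} of PCRs is a map preserving $\mathbf 0$, $*$ and $\le$.

An element $a$ is \emph{negligible} if $a\le a^*$. The PCR is \emph{non-degenerate} if $a$ and $a^*$ are never both negligible. It is a \emph{poc set} if $\le$ is antisymmetric and only $\mathbf 0$ is negligible.
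\end{definition}

For example, a family of subsets of a non-empty set that contains $\varnothing$ and is closed under complements is a poc set under inclusion.

\begin{definition}[selections, coherence, dual]
For $S\subseteq\Sigma$, put $S^*=\{a^*:a\in S\}$ and $\up S=\{b: a\le b\text{ for some }a\in S\}$. The set $S$ is
\begin{itemize}
\item \emph{closed} if $\up S=S$;
\item a \emph{selection} if $S\cap S^*=\varnothing$, and a \emph{complete selection} if $S^*=\Sigma\minus S$;
\item \emph{coherent} if no $a,b\in S$, equal or not, satisfy $a\le b^*$.
\end{itemize}
The closed coherent sets form the family $\CC(G)$, and the maximal coherent sets form the \emph{dual} $G^\circ$. We put $\h(S)=\{u\in G^\circ:S\subseteq u\}$, and write $\h(a)$ and $\up a$ when $S=\{a\}$.
\end{definition}

If $a\le c$ and $b\le c^*$, then $a\le b^*$. It follows that $S$ is coherent exactly when $\up S$ is a selection. Hence $\CC(G)$ is the family of closed selections, $G^\circ$ consists of its maximal members, and $\h(S)=\h(\up S)$.

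\subsection{Composition.}
\begin{definition}[composition]
For selections $A$ and $B$, put
\[
A\ov B:=A\cup(B\minus A^*).
\]
\end{definition}

From each pair $\{a,a^*\}$, this set takes the element chosen by $A$ if there is one, and otherwise the element chosen by $B$, if any. So it is a selection, and it is complete if $B$ is. For selections $A,B,C$ we have
\begin{equation}\label{eq:rules}
\begin{gathered}
(A\ov B)\ov C=A\ov(B\ov C),\\
A\subseteq B\ \Rightarrow\ A\ov B=B,\qquad
B\subseteq C\ \Rightarrow\ A\ov B\subseteq A\ov C.
\end{gathered}
\end{equation}
The implications are immediate. In the identity, both sides follow the first of $A,B,C$ that chooses from a given pair.

\begin{lemma}[composition]\label{lem:comp}
If $U,V\subseteq\Sigma$ are closed, so is $V\minus U^*$. Consequently $A\ov B\in\CC(G)$ for all $A,B\in\CC(G)$.
\end{lemma}
\begin{proof}
Let $a\in V\minus U^*$ and $a\le b$. Then $b\in V$, and $b^*\notin U$ because $b^*\le a^*\notin U$. The second claim follows, since a union of closed sets is closed.
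\end{proof}

\subsection{Dual Spaces.}
The first use of the lemma is to complete partial assignments.

\begin{proposition}[models]\label{prop:models}
Let $G$ be non-degenerate. Then $G^\circ$ is the set of closed complete selections, and $\h(S)\ne\varnothing$ if and only if $S$ is coherent. In particular,
\begin{equation}\label{eq:action}
A\ov u\in\h(A)\qquad\text{for all }A\in\CC(G),\ u\in G^\circ.
\end{equation}
\end{proposition}
\begin{proof}
A closed complete selection is maximal in $\CC(G)$. Suppose that $u\in G^\circ$ omits both $a$ and $a^*$. One of the two, say $a$, is not negligible. Then $\up a\in\CC(G)$, and $u\ov\up a\in\CC(G)$ properly contains $u$, a contradiction. Every coherent set lies in a maximal one (by Zorn's lemma if $\Sigma$ is infinite), which gives the second claim. Finally, $A\ov u$ is a closed complete selection containing $A$.
\end{proof}

This contains the universality of $G^\circ$ \cite[Proposition 2.22]{GK}. For a morphism $\rho$ from $G$ to the power set of a non-empty set $X$, each reading $\{a:x\in\rho(a)\}$, $x\in X$, is a closed complete selection, and so lies in $G^\circ$. No smaller set has this property, since for $X=G^\circ$ and $\rho=\h$ the reading at $u$ is $u$.

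\section{Duality and Projection.}\label{sec:geometry}
From now on $\Sigma$ is finite, and graphs are finite, simple and non-empty.

\subsection{The Main Theorem.}
\begin{definition}[dual graph]
Let $G$ be non-degenerate. For $u,v\in G^\circ$, the set $u\minus v$ is a union of classes $[a]$. Let $\Delta(u,v)$ be the number of these classes. The graph $\Dual(G)$ has vertex set $G^\circ$, with $u$ and $v$ adjacent when $\Delta(u,v)=1$.
\end{definition}

In~\cite{GK} the negligible elements are first merged into one class, and so are their complements. This gives the same $\Delta$, because the former lie in no vertex and the latter in every vertex.

\begin{definition}[convexity, median graph]
Let $\Gamma$ be a connected graph with path metric $d$. The \emph{interval} $I(u,v)$ consists of the vertices $w$ with $d(u,w)+d(w,v)=d(u,v)$. A set of vertices is \emph{convex} if it contains the interval between any two of its members, and $\hull(F)$ is the least convex set containing $F$. A \emph{half-space} is a convex set with convex complement. The half-spaces form a poc set $\HH(\Gamma)$.

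The graph is \emph{median} if $I(u,v)\cap I(v,w)\cap I(u,w)$ always consists of a single vertex, $\med(u,v,w)$. When a set $K$ has a unique vertex nearest to $u$, that vertex is written $\proj_K(u)$.
\end{definition}

\begin{theorem}[duality and projection]\label{thm:main}
Let $G$ be a finite non-degenerate PCR.
\begin{enumerate}
\item[(a)] $\Dual(G)$ is a median graph with path metric $\Delta$, and
\begin{align*}
I(u,v)&=\h(u\cap v)=\{w\in G^\circ:w\subseteq u\cup v\},\\
\med(u,v,w)&=(u\cap v)\ov w=(u\cap v)\cup(u\cap w)\cup(v\cap w).
\end{align*}
\item[(b)] $\hull(F)=\h(\bigcap F)$ for every non-empty $F\subseteq G^\circ$. The non-empty convex sets are exactly the sets $\h(A)$ with $A\in\CC(G)$. The half-spaces are exactly the sets $\h(a)$ with $a\in\Sigma$.
\item[(c)] For all $A,B\in\CC(G)$ and $u\in G^\circ$,
\[
\proj_{\h(A)}(u)=A\ov u,\qquad
\proj_{\h(A)}\bigl(\h(B)\bigr)=\h(A\ov B).
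\]
\end{enumerate}
Conversely, let $\Gamma$ be a finite median graph.
\begin{enumerate}
\item[(d)] The map $\varphi(v)=\{H\in\HH(\Gamma):v\in H\}$ is an isomorphism from $\Gamma$ onto $\Dual(\HH(\Gamma))$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (c) says that a projection overwrites a fixed set of coordinates with fixed values. Medians and distances are computed coordinate by coordinate, so projections preserve medians and do not increase distances.

\subsection{Morphisms.}
The canonical quotient of \cite[Proposition 2.24]{GK}, from which the original argument starts, now comes out as a consequence.

\begin{corollary}[naturality and the canonical quotient]\label{cor:cat}
Taking preimages makes $\Dual$ and $\HH$ contravariant functors between finite non-degenerate PCRs and finite median graphs with median-preserving maps. The maps $\varphi$ and $\h\colon G\to\HH(\Dual(G))$ are natural. The map $\h$ is surjective, its dual is an isomorphism, and every morphism from $G$ to a poc set factors through it uniquely. In particular, finite poc sets and finite median graphs form dually equivalent categories.
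\end{corollary}
\begin{proof}
See Appendix~\ref{pf:cat}.
\end{proof}

\subsection{Propagation.}
An observation $T\subseteq\Sigma$ may contradict the recorded implications. In~\cite{GK} it is then replaced by its \emph{coherent projection} $\coh(T):=\up T\minus(\up T)^*$. The result of \emph{propagating} $T$ over a coherent belief $S$ is
\[
P:=\up(S\cup T)\minus(\up T)^*=\coh(T)\cup\bigl(\up S\minus(\up T)^*\bigr).
\]
Proposition~2.41 of~\cite{GK} asserts, for arbitrary $T$, that $P$ describes the projection of $\h(S)$ to $\h(\coh(T))$. This needs a further hypothesis.

\begin{example}[an incoherent observation]\label{ex:counter}
Let $G$ be the least PCR over $\{\mathbf 0,\mathbf 1,a,a^*,b,b^*\}$ containing $ab$. Its dual graph is the path with vertices $\{\mathbf 1,a,b\}$, $\{\mathbf 1,a^*,b\}$, $\{\mathbf 1,a^*,b^*\}$. Take $S=\{a\}$ and $T=\{\mathbf 1,a,b^*\}$. Then $\up T=\Sigma\minus\{\mathbf 0\}$, so $\coh(T)=P=\{\mathbf 1\}$. The projection is the identity map, and the image of $\h(S)$ is one vertex. But $\h(P)$ is the whole path.
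\end{example}

\begin{corollary}[projection by propagation]\label{cor:prop}
Let $G$ be a finite non-degenerate PCR, let $S$ be coherent, and let $T\subseteq\Sigma$ be arbitrary. Then $\coh(T),P\in\CC(G)$, and for $K=\h(\coh(T))$ we have
\begin{align}
\proj_K\bigl(\h(S)\bigr)&=\h\Bigl(\coh(T)\cup\bigl(\up S\minus\coh(T)^*\bigr)\Bigr),\label{eq:true}\\
\proj_K\bigl(\h(\up S\minus(\up T)^*)\bigr)&=\h(P).\label{eq:printed}
\end{align}
These two sets coincide if and only if $a^*$ is negligible for every $a\in\up S\cap\up T\cap(\up T)^*$. In particular, they coincide when $T$ is coherent or $S$ is empty.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:prop}.
\end{proof}

Thus the algorithm of~\cite{GK} first forgets every belief contradicted by a consequence of $T$, and then projects. The true projection \eqref{eq:true} requires the same two graph searches, for $\up S$ and $\up T$, so the time bound $O(|\Sigma|^2)$ is unaffected.

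\subsection{Rankings.}
Part (b) also yields the principal result of~\cite{GK} on learning from rankings, Proposition~4.16. The short argument needed is a condensed form of the one given there.

\begin{definition}[ranking, derived PCR]
A \emph{ranking} $\kappa$ assigns a value in $\{0,1,\dots,\infty\}$ to each complete selection containing $\mathbf 1$, and takes at least one finite value. With $\min\varnothing=\infty$, put
\[
\mathtt w_{ab}=\min\{\kappa(u):a,b\in u\},\quad
\widehat\kappa(u)=\max_{a,b\in u}\mathtt w_{ab},\quad
M=\{a:\mathtt w_{aa}<\mathtt w_{a^*a^*}\}.
\]
The \emph{derived PCR} consists of the pairs $\mathbf 0a$ and $a\mathbf 1$, together with the pairs $ab$, $b\notin\{a,a^*\}$, for which $\mathtt w_{ab^*}=\infty$ or $\mathtt w_{ab^*}>\max(\mathtt w_{ab},\mathtt w_{a^*b^*})$.
\end{definition}

\begin{corollary}[global minima]\label{cor:rank}
Let $\kappa$ be a ranking over a finite $\Sigma$, and let $F$ and $\widehat F$ be the sets of minimum points of $\kappa$ and $\widehat\kappa$. The derived PCR $G$ is non-degenerate, and $F\subseteq\widehat F=\h(M)=\hull(F)$ in $\Dual(G)$.
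\end{corollary}
\begin{proof}
See Appendix~\ref{pf:rank}.
\end{proof}

\section{Discussion.}\label{sec:discussion}
In the passage from logic to geometry, each construction is a composition:
\begin{center}
\begin{tabular}{ll}
an extension of a closed selection $A$ & $A\ov\up a$\\
the next vertex on a geodesic from $u$ & $\up a\ov u$\\
the median of $u,v,w$ & $(u\cap v)\ov w$\\
the ends of an interval through $x\in\h(A\cap B)$ & $A\ov x$ and $B\ov x$\\
the projection of $u$ to $\h(A)$ & $A\ov u$\\
a preimage in $\h(B)$ of $v\in\h(A\ov B)$ & $B\ov v$
\end{tabular}
\end{center}
Lemma~\ref{lem:comp} checks the coherence of all six at once. In particular, the proof of the projection formulas for the metric $\Delta$ uses no medians, geodesics, separators or gates, and it does not ask whether the two convex sets meet. A reader who wants only the correctness of propagation for coherent inputs can go directly from Section~\ref{sec:models} to Appendix~\ref{pf:c}.

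\appendix

\section{Appendix: Duality and Projection (proofs).}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}(a).}
Since $(u\minus v)^*=v\minus u$, the number $2\Delta(u,v)$ counts the classes in the symmetric difference of $u$ and $v$. So $\Delta$ is a metric, and
\[
\Delta(u,w)+\Delta(w,v)=\Delta(u,v)\iff u\cap v\subseteq w\subseteq u\cup v.
\]
The two inclusions are equivalent to each other, because $w^*=\Sigma\minus w$ and $(u\cap v)^*=\Sigma\minus(u\cup v)$.

Let $u\ne v$, and choose a maximal class $[a]$ in $v\minus u$. Then $\up a\subseteq v$ and $\up a\minus u=[a]$. By \eqref{eq:action}, $w=\up a\ov u$ is a vertex. It satisfies $w\minus u=[a]$ and $w\subseteq u\cup v$, so it is adjacent to $u$ and $\Delta(w,v)=\Delta(u,v)-1$. Repeating this step gives a path of length $\Delta(u,v)$ from $u$ to $v$, and by the triangle inequality no path is shorter. Hence $\Delta$ is the path metric, and the interval formula follows.

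A vertex therefore lies in all three intervals between $u,v,w\in G^\circ$ exactly when it contains
\[
(u\cap v)\cup\bigl(w\cap(u\cup v)\bigr)=(u\cap v)\ov w.
\]
This set is itself a vertex by \eqref{eq:action}, so exactly one vertex contains it.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b).}
Every $\h(S)$ is convex by the interval formula. Suppose that a convex set $K$ contains $\h(A)$ and $\h(B)$, where $A,B\in\CC(G)$. For $x\in\h(A\cap B)$ we have
\[
(A\ov x)\cap(B\ov x)\subseteq(A\cup x)\cap(B\cup x)=x,
\]
so $x\in I(A\ov x,B\ov x)\subseteq K$. Thus $K$ contains $\h(A\cap B)$. As $\h(u)=\{u\}$ for a vertex $u$, and $\CC(G)$ is closed under intersection, induction on $|F|$ gives $\hull(F)=\h(\bigcap F)$. With Proposition~\ref{prop:models}, this identifies the non-empty convex sets.

Each $\h(a)$ is a half-space with complement $\h(a^*)$, and the two trivial half-spaces are $\h(\mathbf 0)$ and $\h(\mathbf 1)$. Write any other half-space and its complement as $\h(A)$ and $\h(B)$, with $A,B\in\CC(G)$. Then $\h(A\cup B)=\varnothing$, so the closed set $A\cup B$ is not a selection, and some $a\in A$ has $a^*\in B$. Now $\h(A)\subseteq\h(a)$ and $\h(B)\subseteq\h(a^*)$ force $\h(A)=\h(a)$.\qed

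\subsection{Proof of Theorem~\ref{thm:main}(c).}\label{pf:c}
By \eqref{eq:action} we have $A\ov u\in\h(A)$, and every $v\in\h(A)$ satisfies
\[
v\minus u\supseteq A\minus u=(A\ov u)\minus u.
\]
A complete selection $v$ is determined by $u$ and $v\minus u$. Hence $A\ov u$ is the unique vertex of $\h(A)$ nearest to $u$.

If $u\in\h(B)$, then $A\ov u\supseteq A\ov B$ by \eqref{eq:rules}. Conversely, let $v\in\h(A\ov B)$. Then $B\ov v\in\h(B)$ by \eqref{eq:action}, and by \eqref{eq:rules} its projection is $A\ov(B\ov v)=(A\ov B)\ov v=v$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(d).}
We use freely that $q\in I(p,r)$ implies $I(q,r)\subseteq I(p,r)$ in any connected graph.

\begin{lemma}[one half-space per edge]\label{lem:edge}
If $x$ and $y$ are adjacent in a median graph, exactly one half-space contains $x$ and omits $y$.
\end{lemma}
\begin{proof}
Put $W(x,y)=\{v:x\in I(v,y)\}=\{v:\med(v,x,y)=x\}$. Since $I(x,y)=\{x,y\}$, the sets $W(x,y)\ni x$ and $W(y,x)\ni y$ partition the vertices. A convex set containing $y$ but not $x$ cannot meet $W(x,y)$, and symmetrically. So $W(x,y)$ is the only candidate, and by symmetry it suffices to prove that it is convex.

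Let $u,v\in W(x,y)$ and $w\in I(u,v)$. Put
\[
p=\med(u,w,y),\qquad q=\med(w,v,y),\qquad m=\med(p,q,y).
\]
The vertices $u,p,w,q,v$ lie in this order on a geodesic, so $m\in I(p,q)\subseteq I(u,v)$. Also
\[
m\in I(p,y)\cap I(q,y)\subseteq I(u,y)\cap I(w,y)\cap I(v,y).
\]
Thus $m=\med(u,v,y)$. The inclusions $I(u,x)\subseteq I(u,y)$ and $I(v,x)\subseteq I(v,y)$ show that $\med(u,v,x)$ is this same vertex. Hence $u,m,x,y$ lie in this order on a geodesic, and $x\in I(m,y)\subseteq I(w,y)$.
\end{proof}

Each $\varphi(v)$ is a closed complete selection on $\HH(\Gamma)$, and so is a vertex of the dual. Along a geodesic from $u$ to $v$, membership in a half-space changes at most once, since both sides are convex. The geodesic therefore exits each member of $\varphi(u)\minus\varphi(v)$ once, and exits no other half-space. By Lemma~\ref{lem:edge}, each step exits exactly one. Hence $\Delta(\varphi(u),\varphi(v))=d(u,v)$.

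It remains to prove surjectivity. Let $U\in\HH(\Gamma)^\circ$. Coherence says that any two members of $U$, equal or not, meet. Suppose that $n\ge3$ and that any $n-1$ members have a common vertex. Given $H_1,\dots,H_n\in U$, choose $v_i\in\bigcap_{j\ne i}H_j$ for $i=1,2,3$. Each $H_j$ contains at least two of these three, and hence their median. By induction some vertex $v$ lies in every member of $U$. Then $U\subseteq\varphi(v)$, and maximality gives $U=\varphi(v)$.\qed

\section{Appendix: Consequences of the Main Theorem (proofs).}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:cat}.}\label{pf:cat}
For a PCR morphism $f$, the map $f^\circ(u)=f^{-1}(u)$ preserves closed complete selections. It commutes with unions and intersections, and so preserves medians. For a median-preserving map $g$, preimages of convex sets are convex, because $w\in I(u,v)$ is equivalent to $\med(u,v,w)=w$. So $g^{-1}$ is a morphism between the poc sets of half-spaces. Naturality amounts to the identities
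\[
(f^\circ)^{-1}(\h(a))=\h(f(a)),\qquad
\varphi(g(v))=\{H:g^{-1}(H)\in\varphi(v)\},
\]
which hold by definition. The morphism $\h$ is surjective by Theorem~\ref{thm:main}(b). Its dual satisfies $\h^\circ(\varphi(u))=u$, and so is an isomorphism by Theorem~\ref{thm:main}(d).

Let $f$ be a morphism from $G$ to a poc set, and suppose $\h(a)\subseteq\h(b)$. Then $\{a,b^*\}$ is incoherent, so $a\le b$, $a\le a^*$ or $b^*\le b$. These give $f(a)\le f(b)$, $f(a)=\mathbf 0$ and $f(b)=\mathbf 1$ respectively, so $f(a)\le f(b)$ in each case. Thus $\h(a)\mapsto f(a)$ is a well-defined morphism, and the factorization is unique because $\h$ is surjective. When $G$ is a poc set, taking $f$ to be the identity shows that $\h$ is an isomorphism.\qed

\subsection{Proof of Corollary~\ref{cor:prop}.}\label{pf:prop}
Put $U=\up T$, $A=\coh(T)=U\minus U^*$, $B=\up S$ and $B'=B\minus U^*$. The sets $A,B,B'$ are selections, and they are closed by Lemma~\ref{lem:comp}. Since $A^*\subseteq U^*$, we have $P=A\cup B'=A\ov B'\in\CC(G)$. Theorem~\ref{thm:main}(c), applied to $B$ and to $B'$, gives \eqref{eq:true} and \eqref{eq:printed}.

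Put $D=B\cap U\cap U^*$. As $A^*=U^*\minus U$, we have $A\ov B=P\cup D$. If $a^*$ is negligible for every $a\in D$, then every vertex contains $D$, and $\h(A\ov B)=\h(P)$. Otherwise take $a\in D$ with $a^*$ not negligible. Since $a\in U^*$, we have $a\notin P$, so $P\ov\up(a^*)\in\CC(G)$ contains both $P$ and $a^*$. A vertex extending this set lies in $\h(P)$ but not in $\h(A\ov B)$. Finally, $D$ is empty when $T$ is coherent or $S$ is empty.\qed

\subsection{Proof of Corollary~\ref{cor:rank}.}\label{pf:rank}
Let $r=\min\kappa$. Then $\mathtt w_{ab}\ge r$, with equality exactly when some member of $F$ contains $a$ and $b$. In particular $M=\bigcap F$. Since $r\le\widehat\kappa\le\kappa$, the set $\widehat F$ contains $F$, and consists of those $u$ with $\mathtt w_{ab}=r$ for all $a,b\in u$.

Let $u\in\widehat F$. Each $ab\in G$ has $\mathtt w_{ab^*}>r$, so $a\in u$ implies $b\in u$. Thus $u$ is a closed complete selection. It contains one element of each pair $\{a,a^*\}$ and no negligible element, so $G$ is non-degenerate. Each $a\in M$ has $\mathtt w_{a^*a^*}>r$, so $M\subseteq u$. Hence $\widehat F\subseteq\h(M)$.

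Conversely, let $u\in\h(M)$, and suppose that $\mathtt w_{ab}>r$ for some $a,b\in u$. Neither $a^*$ nor $b^*$ lies in $M$, so some member of $F$ contains $a$ and some member contains $b$. The first must contain $b^*$, and the second $a^*$. Hence $b\ne a$ and $\mathtt w_{ab^*}=\mathtt w_{a^*b}=r<\mathtt w_{ab}$. Also $b\ne a^*$, since $u$ is a selection. So $ab^*\in G$, contradicting the coherence of $u$. Therefore $\widehat F=\h(M)$, and this equals $\hull(F)$ by Theorem~\ref{thm:main}(b).\qed

\end{document}
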